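# Minimax Theorems for Extended Real-Valued Abstract Convex–Concave Functions under a Local Intersection Property

Claude

*Autonomous unpublished manuscript*

**Abstract** Syga characterized the minimax equality for extended real-valued abstract convex–concave functions by an intersection property, which two minorants must have on the whole domain. We show that this property may be tested on finite subsets, with minorants depending on the subset. For this, the concave variable is kept in a *reflexive* convex set, near a centre of which the function is uniformly bounded from below. Reflexivity of a convex set is an affine notion, and we prove that it characterizes the convex sets on which finite tests suffice for all bounded functions. Countable tests suffice, with no bound on the function, exactly on convex sets of at most countable dimension. As an application, on a product of two convex sets with nonempty intrinsic cores, all bounded convex–concave functions satisfy the minimax equality if and only if one of the sets is reflexive. For an explicit pair of sets with empty intrinsic cores, the question whether they all do is independent of ZFC.

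**Keywords** Abstract convexity · Intersection property · Minimax theorems · Reflexive convex sets

**Mathematics Subject Classification** 49K35 · 52A01 · 52A35 · 46B10 · 03E17

## 1 Introduction

In abstract convexity, the affine minorants of convex analysis are replaced by an arbitrary class $\Phi$ of elementary functions; see [1–3]. We study the minimax equality for extended real-valued functions $a(x,y)$ which are $\Phi$-convex in $x$ and concave in $y$, when neither variable carries a topology.

Classical minimax theorems, such as that of Ky Fan [4], rest on compactness and semicontinuity; see the survey [5]. Bednarczuk and Syga [6] introduced instead the intersection property of two minorants. Syga [7, 8] proved that it gives a necessary and sufficient condition, in [8] for extended real-valued functions. This criterion has since been applied to nonconvex duality [9, 10]. It requires one pair of minorants to work for all $x$ at once, and so it amounts to exhibiting a nearly optimal $y$.

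Several other results are close to our subject. Perchet and Vigeral [11] proved, without semicontinuity, that a bounded convex–concave function satisfies the minimax equality when one of the two sets is bounded and finite-dimensional. Ghitri and Hantoute [12] treated extended real values under compactness and upper semicontinuity. Bachir [13] gave a necessary and sufficient condition, in terms of nets, for real-valued functions which are bounded and $t$-convexlike in $x$ and satisfy a weak concavity condition in $y$. In the converse direction, Simons [14] showed that a complete bounded convex subset of a locally convex space is weakly compact if the minimax equality holds against all convex equicontinuous subsets of the dual.

In this paper, we localize the criterion of [8] (Theorem 5.1) and determine exactly the convex sets on which the localization is valid (Theorem 5.2). For bounded functions and finite test sets, these are the reflexive sets of Definition 3.2. For the unit ball of a Banach space, the need for reflexivity already follows from [14]. Here the convex set is arbitrary: the existence of a seminorm for which it is bounded and has an interior point is part of the conclusion. In Sect. 6, we extend the theorem of [11] to reflexive sets and to extended real-valued functions with a local lower bound. We also prove a converse in which both sets are prescribed, provided that they coincide or have nonempty intrinsic cores.

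## 2 Preliminaries

Throughout, $X$ is a nonempty set, $Y$ is a nonempty convex subset of a real vector space, and $a:X\times Y\to\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. We put

$$
v_*:=\sup_{y\in Y}\inf_{x\in X}a(x,y),\qquad v^*:=\inf_{x\in X}\sup_{y\in Y}a(x,y).
$$

One always has $v_*\le v^*$, and the *minimax equality* means $v_*=v^*$.

A function is *convex* if its epigraph is convex, and *concave* if its hypograph is convex. Thus $g:Y\to\overline{\mathbb R}$ is concave iff, for all $y_1,y_2\in Y$, $r_1,r_2\in\mathbb R$ and $t\in[0,1]$,

$$
g(y_1)\ge r_1,\quad g(y_2)\ge r_2\quad\Longrightarrow\quad g(ty_1+(1-t)y_2)\ge tr_1+(1-t)r_2. \tag{1}
$$

The dimension of a convex set is the algebraic dimension of its affine hull. Finite sets count as countable.

Let $\Phi$ be a class of functions $X\to\overline{\mathbb R}$. For $F\subset X$, $f:X\to\overline{\mathbb R}$ and $\alpha\in\mathbb R$, we write

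$$
\operatorname{supp}_Ff:=\{\varphi\in\Phi:\varphi\le f\text{ on }F\},\qquad [f<\alpha]_F:=\{x\in F:f(x)<\alpha\}.
$$

The function $f$ is *$\Phi$-convex* if it is the pointwise supremum of $\operatorname{supp}_Xf$. We call $a$ *$\Phi$-convex–concave* if all $a(\cdot,y)$ are $\Phi$-convex and all $a(x,\cdot)$ are concave. For convex $X$, *convex–concave* functions are defined in the same way.

**Definition 2.1** ([6]) Two functions $\varphi_1,\varphi_2$, finite on $F\subset X$, have the *intersection property on $F$ at the level* $\alpha\in\mathbb R$ iff there is no $t\in[0,1]$ for which $[t\varphi_1+(1-t)\varphi_2<\alpha]_F$ meets both $[\varphi_1<\alpha]_F$ and $[\varphi_2<\alpha]_F$.

For functions with infinite values, [8] uses a *generalized intersection property*. By Lemma 4.1 of [8], it holds iff $t\varphi_1+(1-t)\varphi_2\ge\alpha$ for some $t\in[0,1]$, under the conventions $+\infty+(-\infty)=+\infty$ and $0\cdot(\pm\infty)=0$. The concavity inequality is used there under the same conventions, which is a stronger requirement than (1).

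**Theorem 2.1** (Theorem 5.1 of [8]) *Let $Y$ be a vector space and let $a$ be $\Phi$-convex–concave, with concavity in this stronger sense. Suppose that for every real $\alpha<v^*$ there are $y_1,y_2\in Y$ and $\varphi_i\in\operatorname{supp}_Xa(\cdot,y_i)$, $i=1,2$, having the generalized intersection property on $X$ at the level $\alpha$. Then $v_*=v^*$. The converse holds if $\Phi$ contains the constants.*

## 3 Local Intersection Property

**Definition 3.1** Let $F\subset X$ and let $B\subset Y$ be convex. The function $a$ has the *local intersection property on $F\times B$ at the level* $\alpha\in\mathbb R$ iff there are $y_1,y_2\in B$ and $\varphi_i\in\operatorname{supp}_Fa(\cdot,y_i)$, $i=1,2$, which are finite on $F$ and have the intersection property on $F$ at the level $\alpha$.

We call $F$ a *test set*. The points $y_i$ and the functions $\varphi_i$ may depend on $F$. The next fact is proved by the connectedness argument of [8].

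**Proposition 3.1** *Let all $a(x,\cdot)$ be concave. The local intersection property on $F\times B$ at the level $\alpha$ implies*

$$
\exists\,y\in B\quad\forall\,x\in F\qquad a(x,y)\ge\alpha. \tag{2}
$$

*The converse holds if $\Phi$ contains the constants.*

**Proof** Put $A_i:=[\varphi_i<\alpha]_F$ and $S_t:=[t\varphi_1+(1-t)\varphi_2<\alpha]_F$, so that $S_t\subset A_1\cup A_2$. We claim that some $S_t$ is empty. This is clear if $A_1$ or $A_2$ is empty. Otherwise, the sets $T_i:=\{t\in[0,1]:S_t\cap A_i\ne\emptyset\}$ are disjoint and open in $[0,1]$, with $1\in T_1$ and $0\in T_2$. Hence some $t$ belongs to neither of them, and then $S_t=\emptyset$. By (1), the point $y=ty_1+(1-t)y_2$ satisfies (2).

For the converse, take $y_1=y_2=y$ and $\varphi_1=\varphi_2\equiv\alpha$. $\square$

**Definition 3.2** Let $B$ be a nonempty convex set and $E_B:=\operatorname{span}(B-B)$. The set $B$ is *reflexive* iff there are $y_0\in B$, $K\ge1$ and a seminorm $\|\cdot\|$ on $E_B$ such that

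$$
\{u\in E_B:\|u\|<1\}\subset B-y_0\subset\{u\in E_B:\|u\|\le K\}, \tag{3}
$$

and the completion $\widehat E_B$ of $E_B/\{u:\|u\|=0\}$ is a reflexive Banach space. The point $y_0$ is called a *centre* of $B$. We call $B$ *complete* if the canonical map $J:E_B\to\widehat E_B$ is onto.

By (3), the seminorm is equivalent to the Minkowski functional of $B-B$. Hence these notions depend only on the affine structure of $B$.

**Example 3.1** Bounded convex sets of finite dimension are reflexive and complete. So are bounded convex sets with nonempty interior in a reflexive Banach space, whether closed or not. The set of finitely supported sequences in the unit ball of $\ell^2$ is reflexive but not complete. The product of a reflexive set with a vector space is reflexive. A half-line and the unit ball of $c_0$ are not reflexive.

**Definition 3.3** Let $B\subset Y$ be reflexive, with a centre $y_0$. The function $a$ is *minorized on $B$ at $y_0$* iff there are $m\in\mathbb R$ and numbers $r_x\in\,]0,1]$ such that

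$$
a(x,y_0+u)\ge m\qquad\text{for all }x\in X\text{ and }u\in E_B\text{ with }\|u\|<r_x, \tag{4}
$$

and either $\inf_{x\in X}r_x>0$ or $B$ is complete.

**Remark 3.1** This condition holds if $a$ is bounded from below on $X\times B$.

For $a$ concave in $y$, it also holds if $B$ is bounded and finite-dimensional, $a>-\infty$ on $X\times B$, and $a(\cdot,y_0)$ is bounded from below for one relative interior point $y_0$ of $B$. Indeed, let $a(\cdot,y_0)\ge m+1$, and let $S\subset B$ be a simplex which is a relative neighbourhood of $y_0$. By (1), $a(x,\cdot)$ is bounded from below on $S$ by some $c_x\in\mathbb R$. For small $s>0$, it is then at least $(1-s)(m+1)+sc_x\ge m$ on $y_0+s(S-y_0)$.

## 4 Auxiliary Lemmas

The first two lemmas allow us to pass from test sets to the whole of $X$. In the first, semicontinuity is replaced by a contraction towards an interior point, as is done in finite dimension in [11].

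**Lemma 4.1** *Let all $a(x,\cdot)$ be concave, let $B\subset Y$ be reflexive, and let $a$ be minorized on $B$ at a centre $y_0$. If (2) holds for every finite $F\subset X$, then $v_*\ge\alpha$. If $\dim\widehat E_B=d<\infty$, it is enough to assume (2) for sets with at most $d+1$ points.*

**Proof** We may assume that $y_0=0$. The sets $C_x:=\{y\in B:a(x,y)\ge\alpha\}$ are convex. The closures of the sets $J(C_x)$ are bounded, closed and convex in $\widehat E_B$, hence weakly compact. They have the finite intersection property; under the second assumption, this follows from Helly's theorem. Let $\zeta$ be a common point of these closures.

Fix $\varepsilon\in\,]0,1[$. There is $z\in E_B$ such that

$$
\|Jz-(1-\varepsilon)\zeta\|<\varepsilon r_x/2\qquad\text{for all }x\in X.
$$

This follows from the density of $J(E_B)$ if $\inf_xr_x>0$, and from the surjectivity of $J$ otherwise. Given $x$, choose $c\in C_x$ with $\|Jc-\zeta\|<\varepsilon r_x/2$, and put $u:=(z-(1-\varepsilon)c)/\varepsilon$. Then $\|u\|<r_x$, so $u\in B$ and $z=(1-\varepsilon)c+\varepsilon u\in B$. By (1) and (4),

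$$
a(x,z)\ge(1-\varepsilon)\alpha+\varepsilon m.
$$

Since $z$ does not depend on $x$, we get $v_*\ge(1-\varepsilon)\alpha+\varepsilon m$. It remains to let $\varepsilon\to0$. $\square$

The second lemma goes back to Klee [15]. We include a short proof.

**Lemma 4.2** *Let $B$ be a convex set of at most countable dimension, and let $\mathcal C$ be a nonempty family of convex subsets of $B$. If every countable subfamily of $\mathcal C$ has a common point, then so does $\mathcal C$.*

**Proof** First let $\dim B<\infty$. We may assume that $\mathcal C$ is stable under countable intersections. By the Lindelöf property, $D:=\bigcap_{C\in\mathcal C}\overline C$ equals $\bigcap_{n\ge1}\overline{C_n}$ for some $C_n\in\mathcal C$. Put $C_0:=\bigcap_{n\ge1}C_n$. For every $C\in\mathcal C$, the nonempty convex set $C\cap C_0$ belongs to $\mathcal C$ and is contained in $D$, so its closure is $D$. Therefore it contains the relative interior of $D$, which is nonempty.

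In general, $B$ is the union of a sequence of finite-dimensional convex sets $B_n$. If $\bigcap\mathcal C=\emptyset$, the first part gives, for each $n$, a countable subfamily with no common point in $B_n$. The union of these subfamilies contradicts the hypothesis. $\square$

The next lemma is the theorem of the alternative of Fan, Glicksberg and Hoffman [16], adapted to the value $-\infty$.

**Lemma 4.3** *Let $X$ and $Z$ be nonempty convex sets, and let $a:X\times Z\to\overline{\mathbb R}$ be convex–concave. Let $F\subset X$ be finite, and let $a$ be bounded from above on $F\times Z$. For every real $\alpha<\inf_X\sup_Za$, there is $y\in Z$ with $a(\cdot,y)\ge\alpha$ on $F$.*

**Proof** We may assume that $F=\{x_1,\dots,x_n\}$ with $n\ge1$. Fix $\beta$ with $\alpha<\beta<\inf_X\sup_Za$. The set

$$
S:=\{u\in\mathbb R^n:\ \exists\,y\in Z\ \ \forall\,i\ \ u_i\le a(x_i,y)\}
$$

is convex, coordinatewise bounded from above, and stable under decreasing the coordinates. Suppose that $(\alpha,\dots,\alpha)\notin S$. By separation, there is a probability vector $\lambda$ with $\langle\lambda,u\rangle\le\alpha$ on $S$; any $\lambda$ will do if $S=\emptyset$. Mixing $\lambda$ with the uniform vector, with a small weight on the latter, we obtain a probability vector $\mu$ such that all $\mu_i>0$ and $\langle\mu,u\rangle\le\beta$ on $S$.

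Let $\bar x:=\sum_i\mu_ix_i$ and $y\in Z$. If all $a(x_i,y)$ are finite, convexity gives $a(\bar x,y)\le\beta$. If one of them is $-\infty$, it gives $a(\bar x,y)=-\infty$. Thus $\sup_Za(\bar x,\cdot)\le\beta$, a contradiction. $\square$

The remaining lemmas produce functions with $v_*<v^*$. For $y,z\in Y$, write $y\preceq z$ if $z=sy+(1-s)w$ for some $s\in\,]0,1[$ and $w\in Y$. This is a preorder, and

$$
y_1,y_2\preceq ty_1+(1-t)y_2\qquad\text{for }t\in\,]0,1[. \tag{5}
$$

Its greatest elements form the *intrinsic core* $\operatorname{icr}Y$, that is, the algebraic interior of $Y$ relative to its affine hull. A centre of a reflexive set belongs to its intrinsic core.

If $\operatorname{icr}Y=\emptyset$, let $\mathfrak b(Y)$ be the least cardinality of a subset of $Y$ without an upper bound. By (5), this cardinal is infinite. For an infinite cardinal $\kappa$, a *$\kappa$-rank* on $Y$ is a $\preceq$-nondecreasing map $Y\to\kappa$ whose range is unbounded in $\kappa$.

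**Lemma 4.4**

(a) *If $\operatorname{icr}Y=\emptyset$, then $Y$ has a $\mathfrak b(Y)$-rank.*

(b) *If convex sets $X$ and $Y$ have $\kappa$-ranks for the same $\kappa$, then there is a convex–concave $a:X\times Y\to\{0,1\}$ with $v_*=0$ and $v^*=1$.*

**Proof** (a) Let $\{u_\xi:\xi<\mathfrak b(Y)\}$ have no upper bound, and put $\rho(y):=\min\{\xi:u_\xi\not\preceq y\}$. This map is nondecreasing. For $\xi<\mathfrak b(Y)$, the set $\{u_\tau:\tau\le\xi\}$ has cardinality less than $\mathfrak b(Y)$. Hence it has an upper bound $y$, and $\rho(y)>\xi$.

(b) Let $\rho$ and $\sigma$ be the ranks on $X$ and $Y$. Put $a(x,y):=1$ if $\rho(x)<\sigma(y)$, and $a(x,y):=0$ otherwise. With respect to $\preceq$, this function is nonincreasing in $x$ and nondecreasing in $y$. By (5), it is convex–concave. Since both ranks are unbounded, $v_*=0$ and $v^*=1$. $\square$

**Lemma 4.5** *Suppose that $\operatorname{icr}Y\ne\emptyset$ and $Y$ is not reflexive. For every $\eta>0$, there are uniformly bounded convex functions $g_k:Y\to\mathbb R$ and points $y_n\in Y$, $k,n\ge1$, such that*

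$$
\sup_kg_k>1-\eta\ \text{ on }Y,\qquad g_k(y_n)\le\eta\ \text{ for }k\le n,\qquad g_k(y_n)\le1+\eta\ \text{ for }k>n. \tag{6}
$$

**Proof** We first find $M\in\mathbb R$ and convex functions $h_k$ on $Y$ such that

$$
0\le h_1\le h_2\le\dots\le M,\qquad\text{each }h_k\text{ has a zero in }Y,\qquad\inf_Y\sup_kh_k>0. \tag{7}
$$

We may assume that $0\in\operatorname{icr}Y$. The Minkowski functional $p$ of $Y$ is then finite and sublinear on $E_Y$, and $\{p<1\}\subset Y\subset\{p\le1\}$. There are two cases.

*Case 1: $\sup_{y\in Y}p(-y)=+\infty$.* Choose $z_n\in Y$ with $p(-z_n)\ge2^n(n+1)$. By the Hahn–Banach theorem, there are linear functionals $\ell_n\le p$ with $\ell_n(-z_n)=p(-z_n)$. Put

$$
h_k:=\max\{0,\ 1+\ell_1,\ 1+\ell_2/2,\ \dots,\ 1+\ell_k/k\}.
$$

For $y\in Y$, we have $-p(-y)\le\ell_n(y)\le1$. Hence $h_k\le2$ and $\sup_kh_k\ge1$ on $Y$. The point $z:=\sum_{j\le k}2^{-j}z_j$ belongs to $Y$, and $\ell_n(z)\le1-(n+1)=-n$ for $n\le k$. Thus $h_k(z)=0$.

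*Case 2: $p(-y)\le K$ on $Y$ for some $K\ge1$.* The seminorm $\|u\|:=\max\{p(u),p(-u)\}$ satisfies (3) with $B=Y$ and $y_0=0$. Therefore $G:=\widehat E_Y$ is not reflexive. We use a construction of James [17]. Take $\zeta\in G^{**}\setminus G$ with $\|\zeta\|\le1$, and $0<\theta<\operatorname{dist}(\zeta,G)$. Choose recursively $\ell_k\in G^*$ with $\|\ell_k\|\le1$, and then $z_k\in Y$, so that

$$
\ell_k(Jz_n)=0\ \text{ for }n<k,\qquad\zeta(\ell_k)>\theta,\qquad\ell_j(Jz_k)>\theta\ \text{ for }j\le k.
$$

The functional $\ell_k$ exists because the norm of $\zeta$ on the annihilator of a finite-dimensional subspace $H\subset G$ equals $\operatorname{dist}(\zeta,H)>\theta$. The point $z_k$ exists because, by Goldstine's theorem, $\zeta$ lies in the weak* closure of $J(Y)$.

Let $h_k$ be the distance, in the seminorm, to $D_k:=\operatorname{conv}\{z_n:n\ge k\}$. The first two conditions in (7) hold with $M=2K$. If $h_1(y)<\theta/2$, take $c\in D_1$ with $\|y-c\|<\theta/2$. For large $k$, we have $\ell_k(Jc)=0$, whereas $\ell_k>\theta$ on $J(D_k)$. Hence $h_k(c)\ge\theta$ and $h_k(y)\ge\theta/2$. Consequently, $\sup_kh_k\ge\theta/2$ on $Y$.

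We now derive (6) from (7). Put

$$
h:=\sup_kh_k,\qquad\gamma_j:=\inf_Y(h+jh_j).
$$

The sequence $(\gamma_j)$ is nondecreasing, and $0<\inf_Yh\le\gamma_j\le M$. After multiplying all $h_k$ by one positive constant, we may assume that $\gamma_j\to1$. Fix $N$ with $\gamma_N>1-\eta$, and put

$$
g_k:=h_k+Nh_N.
$$

Then $\sup_kg_k\ge\gamma_N>1-\eta$. Given $n$, choose $j\ge\max\{n,N\}$ with $(N+1)(1+\eta)/j\le\eta$. Since $\gamma_j\le1$, there is $y_n\in Y$ with $h(y_n)+jh_j(y_n)<1+\eta$. As $g_k\le h+jh_j$, we get $g_k(y_n)\le1+\eta$ for all $k$. For $k\le n$, we get $g_k(y_n)\le(N+1)h_j(y_n)\le\eta$. $\square$

The last lemma uses (6) to transfer the game of naming the larger integer (see Wald [18]) to the given sets.

**Lemma 4.6** *Let $X$ and $Y$ be convex sets with nonempty intrinsic cores, neither of which is reflexive. Then there is a bounded convex–concave $a:X\times Y\to\mathbb R$ with $v_*\le-1/2$ and $v^*\ge1/2$.*

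**Proof** Apply Lemma 4.5 with $\eta=1/8$, obtaining $(f_k),(x_n)$ for $X$ and $(g_k),(y_n)$ for $Y$. Let $\Delta$ be the set of finitely supported probability vectors on $\{1,2,\dots\}$, with vertices $\delta_n$. For $\lambda,\mu\in\Delta$, put $\lambda_{<k}:=\sum_{n<k}\lambda_n$ and

$$
b(\lambda,\mu):=\sum_{n,j}\lambda_n\mu_j\operatorname{sign}(j-n),
$$

$$
P(x,\lambda):=\sup_k\big(f_k(x)-\lambda_{<k}\big),\qquad Q(y,\mu):=\sup_k\big(g_k(y)-\mu_{<k}\big).
$$

The functions $P$ and $Q$ are bounded and jointly convex. By (6), $P(x_n,\delta_n)\le\eta$ and $Q(y_n,\delta_n)\le\eta$ for all $n$. Define the bounded function

$$
a(x,y):=\inf_{\lambda\in\Delta}\ \sup_{\mu\in\Delta}\ \big[b(\lambda,\mu)+2P(x,\lambda)-2Q(y,\mu)\big].
$$

The function $c(\lambda,y):=\sup_\mu[b(\lambda,\mu)-2Q(y,\mu)]$ is convex in $\lambda$, as a supremum of affine functions. It is concave in $y$, because the bracket is jointly concave in $(y,\mu)$. Hence $a(x,y)=\inf_\lambda[2P(x,\lambda)+c(\lambda,y)]$ is concave in $y$, as an infimum of concave functions. It is convex in $x$, because the last bracket is jointly convex in $(x,\lambda)$.

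Given $x\in X$, choose $k$ with $f_k(x)>1-\eta$. We have $b(\lambda,\delta_k)\ge2\lambda_{<k}-1$, so the choice $\mu=\delta_k$ gives

$$
a(x,y_k)\ge\inf_\lambda\big[2\lambda_{<k}-1+2(1-\eta-\lambda_{<k})-2\eta\big]=1-4\eta=\tfrac12.
$$

Given $y\in Y$, choose $k$ with $g_k(y)>1-\eta$. We have $b(\delta_k,\mu)\le1-2\mu_{<k}$, so the choice $\lambda=\delta_k$ gives

$$
a(x_k,y)\le\sup_\mu\big[1-2\mu_{<k}+2\eta-2(1-\eta-\mu_{<k})\big]=-1+4\eta=-\tfrac12.
$$

Thus $v^*\ge1/2$ and $v_*\le-1/2$. $\square$

## 5 Main Results

We begin with the local form of Theorem 2.1. As observed in [8] for the global form, the $\Phi$-convexity of $a(\cdot,y)$ is not needed.

**Theorem 5.1** *Let $X$ be a set, let $Y$ be a convex set, and let $a:X\times Y\to\overline{\mathbb R}$ be such that $a(x,\cdot)$ is concave for every $x\in X$. Suppose that for every real $\alpha<v^*$ there is a convex set $B\subset Y$ satisfying one of the following conditions:*

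(a) *$B$ is reflexive, $a$ is minorized on $B$ at a centre, and $a$ has the local intersection property on $F\times B$ at the level $\alpha$ for every finite $F\subset X$;*

(b) *$B$ has at most countable dimension, and $a$ has the local intersection property on $F\times B$ at the level $\alpha$ for every countable $F\subset X$.*

*Then*

$$
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y).
$$

*If $\dim\widehat E_B=d<\infty$ in (a), only sets $F$ with at most $d+1$ points need to be tested.*

*Conversely, if $\Phi$ contains the constants and the minimax equality holds, then for every real $\alpha<v^*$ some $B$ satisfies both (a) and (b).*

**Proof** There is nothing to prove if $v^*=-\infty$. Let $\alpha<v^*$ be real. By Proposition 3.1, (2) holds for all test sets under consideration. In case (a), Lemma 4.1 gives $v_*\ge\alpha$. In case (b), Lemma 4.2 gives a common point of the convex sets $\{y\in B:a(x,y)\ge\alpha\}$, $x\in X$, and again $v_*\ge\alpha$. Hence $v_*=v^*$.

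Conversely, if $\alpha<v^*=v_*$, there is $\bar y\in Y$ with $a(\cdot,\bar y)\ge\alpha$. By Proposition 3.1, the set $B=\{\bar y\}$ satisfies (a) and (b). $\square$

**Remark 5.1** The proof uses the local intersection property only through (2). If concavity is understood in the stronger sense of [8], then (2) also follows from the generalized intersection property on $F$, by Lemma 4.1 of [8]. The minorants may then take infinite values. Theorem 2.1 is the particular case of (b) in which $B$ is the segment $[y_1,y_2]$ and the same two minorants serve for every $F$.

Under (1) alone, arbitrary minorants with infinite values cannot be admitted. The function of Example 7.1 of [8] is concave in $y$ in the sense of (1) and has $v_*<v^*$. However, $\frac12a(\cdot,0)+\frac12a(\cdot,-1)\equiv+\infty$ under the conventions of [8].

**Remark 5.2** On finite test sets, the local property often needs no verification. If $X$ is convex, $\Phi$ contains the constants, and $a$ is bounded and convex–concave, then it holds on $F\times Y$ for every finite $F$ and every $\alpha<v^*$. This follows from Lemma 4.3 and Proposition 3.1.

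Next we show that the classes of sets in Theorem 5.1 cannot be enlarged. We say that test sets of a given size *suffice on $Y$* for a class of functions if the following holds for all $X$, all $\Phi$ and all $\Phi$-convex–concave functions $a$ on $X\times Y$ from this class: whenever $a$ has the local intersection property on $F\times Y$, for every $F$ of this size and at every real level $\alpha<v^*$, we have $v_*=v^*$.

**Theorem 5.2** *Let $Y$ be any nonempty convex subset of a real vector space, and let $n\ge1$.*

(a) *Finite test sets suffice on $Y$ for bounded functions if and only if $Y$ is reflexive.*

(b) *Test sets with at most $n$ points suffice on $Y$ for bounded functions if and only if $Y$ is reflexive and $\dim\widehat E_Y<n$.*

(c) *Countable test sets suffice on $Y$ for all extended real-valued functions if and only if $Y$ has at most countable dimension.*

**Proof** The "if" parts follow from Theorem 5.1 with $B=Y$. For the converses, we construct counterexamples $a$. In each of them, $\Phi$ consists of the constants and the functions $a(\cdot,y)+c$, where $y\in Y$ and $c\in\mathbb R$. Then every $a(\cdot,y)$ is $\Phi$-convex, and the local intersection property is equivalent to (2).

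(a) Suppose that $Y$ is not reflexive, and take $X=Y$. There is a bounded convex–concave $a$ with $v_*<v^*$, by Lemma 4.4 if $\operatorname{icr}Y=\emptyset$ and by Lemma 4.6 otherwise. By Remark 5.2, this function passes all finite tests.

(b) If sets with at most $n$ points suffice, then finite sets suffice, so $Y$ is reflexive by (a). We may assume that $0$ is a centre. Suppose that $\dim\widehat E_Y\ge n$. Choose linearly independent continuous linear functionals $\ell_1,\dots,\ell_n$ on $E_Y$, and put $\ell_0:=-(\ell_1+\dots+\ell_n)$. Any $n$ of these $n+1$ functionals are linearly independent. Hence there are $u_0,\dots,u_n\in E_Y$ with $\ell_i(u_j)=1$ for $i\ne j$. Take $\delta>0$ such that all $\delta u_j$ belong to $Y$, and put

$$
X:=\{0,\dots,n\},\qquad a(i,y):=\min\{\ell_i(y),\delta\}.
$$

This function is bounded and concave in $y$. The points $\delta u_j$ show that $v^*=\delta$ and that (2) holds for $\alpha\le\delta$ and $|F|\le n$. On the other hand, $v_*=0$, since $\sum_i\ell_i=0$.

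(c) If the dimension is uncountable, $Y$ contains an affinely independent family $(e_\xi)_{\xi<\omega_1}$. Let $X:=\omega_1$. Put $a(\xi,y):=0$ for $y\in\operatorname{conv}\{e_\tau:\tau\ge\xi\}$, and $a(\xi,y):=-\infty$ otherwise. Then $v^*=0$, and (2) holds for $\alpha\le0$ and every countable $F$. By affine independence, no point lies in all these convex hulls, so $v_*=-\infty$. $\square$

The following examples show that the requirements of Definition 3.3 cannot be omitted from Theorem 5.1(a). In both, $Y$ is reflexive, and (2) holds with $B=Y$ for every finite $F$ and every $\alpha<v^*$.

**Example 5.1**

1. Let $X=[0,+\infty[$ and $Y=[0,1]$. Put $a(x,y)=-xy$ for $y>0$, and $a(x,0)=-1$. Then $v_*=-1$ and $v^*=0$. Thus a lower bound at a boundary point is not enough.

2. Let $Y$ be the set of finitely supported sequences in the unit ball of $\ell^2$, and let $\zeta\in\ell^2$ be a unit vector with infinitely many nonzero terms. Put $X=\{x\in\ell^2:\langle x,\zeta\rangle=1\}$ and $a(x,y)=\langle x,y\rangle$. Inequality (4) holds with $y_0=0$, $m=-1$ and $r_x=1/\|x\|$. We have $v^*=1$. Since $\inf_xa(x,y)=-\infty$ for all $y\in Y\setminus\{0\}$, we have $v_*=0$. Thus the condition $\inf_xr_x>0$ cannot be dropped for incomplete sets.

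## 6 Minimax Theorems for Convex–Concave Functions

For convex–concave functions, the local method gives an exact formula for $v_*$. Neither properness nor semicontinuity is assumed.

**Theorem 6.1** *Let $X$ be a convex set and $Y$ a reflexive convex set. Let $a:X\times Y\to\overline{\mathbb R}$ be convex–concave and minorized on $Y$ at a centre $y_0$. Put*

$$
X_\infty:=\{x\in X:a(x,y_0)=+\infty\},\qquad Z:=\{y\in Y:a(x,y)>-\infty\text{ for all }x\in X_\infty\}.
$$

*Then*

$$
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Z}a(x,y).
$$

*In particular, the minimax equality holds if no function $a(x,\cdot)$ takes both values $+\infty$ and $-\infty$.*

**Proof** We may assume that $y_0=0$. The set $Z$ is convex and contains $0$. Outside $Z$, we have $\inf_xa(x,y)=-\infty$. Hence $v_*=\sup_Z\inf_Xa\le\inf_X\sup_Za$.

Let $\alpha<\beta<\inf_X\sup_Za$ be real, and let $F\subset X$ be finite. For $x\in F\setminus X_\infty$, the value $a(x,0)$ is finite. Put $\delta:=r_x/(2K)$. For $y\in Y$, we have

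$$
0=\frac{\delta}{1+\delta}\,y+\frac1{1+\delta}\,(-\delta y),\qquad\|\delta y\|<r_x.
$$

By (1) and (4), $\delta a(x,y)\le(1+\delta)a(x,0)-m$. Thus $a$ is bounded from above on $(F\setminus X_\infty)\times Z$. Lemma 4.3 gives $y\in Z$ with $a(\cdot,y)\ge\beta$ on $F\setminus X_\infty$.

Choose $s\in\,]0,1[$ with $s\beta+(1-s)m\ge\alpha$. By (1), $a(\cdot,sy)\ge\alpha$ on $F\setminus X_\infty$, and $a(\cdot,sy)=+\infty$ on $X_\infty$. Hence (2) holds with $B=Y$, and Lemma 4.1 gives $v_*\ge\alpha$. This proves the formula. Under the last assumption of the theorem, $Z=Y$. $\square$

By Remark 3.1, Theorem 6.1 contains the theorem of Perchet and Vigeral [11]. In general, $Z$ cannot be replaced by $Y$.

**Example 6.1** Let $X=Y=[0,1]$ and $a(0,y)=y$. For $x>0$, put $a(x,y)=+\infty$ if $y\le1/2$, and $a(x,y)=-\infty$ if $y>1/2$. Theorem 6.1 applies with $y_0=1/4$ and $Z=[0,1/2]$. Here $v_*=1/2$, whereas $v^*=1$.

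We call a pair $(X,Y)$ of nonempty convex sets a *minimax pair* if every bounded convex–concave function on $X\times Y$ satisfies the minimax equality. Changing the sign of the function and exchanging the variables shows that this notion is symmetric.

**Theorem 6.2**

(a) *For a nonempty convex set $Y$, the following conditions are equivalent:*

- *$Y$ is reflexive;*
- *$(X,Y)$ is a minimax pair for every nonempty convex set $X$;*
- *$(Y,Y)$ is a minimax pair.*

(b) *Let $X$ and $Y$ be convex sets with nonempty intrinsic cores. Then $(X,Y)$ is a minimax pair if and only if $X$ or $Y$ is reflexive.*

**Proof** By Theorem 6.1 and symmetry, every pair containing a reflexive set is a minimax pair. The converse in (b) is Lemma 4.6. If $Y$ is not reflexive, then $(Y,Y)$ is not a minimax pair, by Lemma 4.4 or Lemma 4.6. This completes the proof of (a). $\square$

Part (b) is false without the assumption on the intrinsic cores, and the answer may then depend on the axioms of set theory. Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. This cardinal is uncountable. It equals $\aleph_1$ under the continuum hypothesis, and it exceeds $\aleph_1$ under Martin's axiom with $2^{\aleph_0}>\aleph_1$; see [20].

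We use the following theorem of Bartoszyński ([19]; see also [20, Sect. 2.3]): *$\operatorname{add}(\mathcal N)$ is the least cardinality of a family of nonnegative summable sequences for which no single summable sequence eventually dominates every member.*

**Theorem 6.3** *Let $\kappa$ be an infinite cardinal, let $X$ be the set of finitely supported probability vectors on $\kappa$, and let*

$$
Y:=\{y\in\ell^2:y\ge0,\ \|y\|\le1\}.
$$

*Both sets have empty intrinsic cores, so neither is reflexive. They form a minimax pair if and only if $\kappa<\operatorname{add}(\mathcal N)$. In particular, they do so for $\kappa=\aleph_0$. Whether they do so for $\kappa=\aleph_1$ is independent of ZFC, provided that ZFC is consistent.*

**Proof** Let $\ell^2_+$ be the positive cone of $\ell^2$. Call $A\subset\ell^2_+$ *dominated* if there is $h\in\ell^2_+$ such that each $u\in A$ satisfies $u\le K_uh$ for some $K_u>0$. This is equivalent to eventual domination by one element of $\ell^2_+$. In one direction, we make the dominating sequence strictly positive. In the other, we multiply $h$ by a sequence tending to infinity so slowly that the product stays in $\ell^2$. Taking squares, we see that $\operatorname{add}(\mathcal N)$ is the least cardinality of a set which is not dominated. By scaling, such a set can be taken in $Y$.

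For $u,h\in Y$, the relation $u\preceq h$ implies $u\le Kh$ for some $K>0$. Conversely, let $u\le Kh$ and $\|h\|\le1/2$. Then $(h-su)/(1-s)\in Y$ for $s=\min\{1/2,1/K\}$, so $u\preceq h$. Thus a subset of $Y$ has an upper bound iff it is dominated. It follows that $\operatorname{icr}Y=\emptyset$ and $\mathfrak b(Y)=\operatorname{add}(\mathcal N)$. In $X$, the relation $x\preceq x'$ implies $\{\xi:x_\xi>0\}\subset\{\xi:x'_\xi>0\}$, so $\operatorname{icr}X=\emptyset$.

Suppose that $\kappa\ge\mathfrak b(Y)$. Then

$$
x\longmapsto\max\big(\{0\}\cup\{\xi<\mathfrak b(Y):x_\xi>0\}\big)
$$

is a $\mathfrak b(Y)$-rank on $X$. By Lemma 4.4, $(X,Y)$ is not a minimax pair.

Suppose now that $\kappa<\operatorname{add}(\mathcal N)$. Let $a$ be bounded and convex–concave, with a lower bound $m$, and let $\alpha<v^*$. By Lemma 4.3 and the weak compactness of $Y$, there is $\bar y\in Y$ lying in the norm closures of all the convex sets $C_x:=\{y\in Y:a(x,y)\ge\alpha\}$.

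Let $X_0$ be the set of points of $X$ with rational coordinates; it has cardinality $\kappa$. For $x\in X_0$, choose $c_{x,n}\in C_x$ with $\|c_{x,n}-\bar y\|\le4^{-n}$, and put

$$
u_x:=\sum_{n\ge1}2^n|c_{x,n}-\bar y|\in\ell^2_+,
$$

where the absolute value is taken coordinatewise. The family $(u_x)_{x\in X_0}$ is dominated by some $h\in Y$.

Fix $\varepsilon\in\,]0,1[$ and put $z:=(1-\varepsilon)\bar y+\varepsilon h/2\in Y$. For $x\in X_0$ and large $n$, the point $c:=c_{x,n}$ satisfies $|c-\bar y|\le2^{-n}u_x\le\varepsilon h/2$. Hence

$$
w:=\frac{z-(1-\varepsilon)c}{\varepsilon}=\frac h2+\frac{1-\varepsilon}{\varepsilon}(\bar y-c)
$$

satisfies $0\le w\le h$, and so $w\in Y$. By concavity,

$$
a(x,z)\ge(1-\varepsilon)\alpha+\varepsilon m\qquad\text{for all }x\in X_0.
$$

Every $x\in X$ lies in the relative interior of a simplex spanned by finitely many vertices of $X$. On this relative interior, the convex function $a(\cdot,z)$ is continuous and the points of $X_0$ are dense. The last inequality therefore holds for all $x\in X$. Letting $\varepsilon\to0$, we get $v_*\ge\alpha$. Thus $v_*=v^*$. $\square$

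## 7 Conclusions

The intersection property does not have to be verified globally. Finite test sets are enough when the concave variable stays in a reflexive set on which the function is minorized. Countable test sets are enough, for arbitrary extended real values, when it stays in a set of at most countable dimension. Neither class of sets can be enlarged.

For bounded convex–concave functions on sets with nonempty intrinsic cores, the reflexivity of one of the sets is the exact condition for a minimax theorem without semicontinuity. We do not describe all minimax pairs of sets with empty intrinsic cores. By Theorem 6.3, ZFC does not decide this question even for one explicit pair.
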